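\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\head}[1]{\par\noindent{\sc #1}}
\begin{document}

\title{\sc Five Failure Labels Characterize Proportional Hazards Under a Two Sample Progressive Censoring Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the two sample type-II progressive censoring scheme of Mondal and Kundu, each failure carries a label naming its population. For exponential lifetimes the labels are independent Bernoulli variables with explicit probabilities, and the same law arises whenever the two hazards are proportional. We ask whether it can arise in any other way. For continuous lifetime distributions with unbounded supports we prove that it cannot if at least five failures are observed, whatever the sample sizes and the withdrawal numbers are. The failure times are not used. We show that five cannot be replaced by three. Four failures are enough if the smaller sample has at most 36000 units, and three are enough if the ratio of the larger to the smaller sample size is at most $3/2$. For two failures we find all schemes and hazard ratios at which the characterization fails. Whether four failures always suffice is left open.
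\end{abstract}

\section{\sc Introduction}

Joint censoring schemes are used to compare two products in a single life test. In the joint progressive scheme of Rasouli and Balakrishnan \cite{RB}, units are withdrawn from the pooled sample, so the composition of the risk set is random. Mondal and Kundu \cite{MK} proposed a new joint progressive type-II censoring (NJPC) scheme, in which both samples lose the same prefixed number of units at each failure. Their exact inference for two exponential populations rests on their Lemma 1, whose proof shows that the population labels of the successive failures are independent Bernoulli variables. In \cite{MK2} they treated Weibull populations with a common shape. Both models have proportional hazards, and the law of the labels then depends only on the hazard ratio, as for the rank statistics of Lehmann \cite{L53}.

It is natural to ask for the converse. If the labels follow the law found by Mondal and Kundu, must the hazards be proportional? With $k$ failures this law imposes only $2^k-1$ equations on an unknown function. Moreover, a scheme may discard nearly all the survivors at every failure.

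The classical characterization of proportional hazards is the independence of the time and the cause of a failure; see Allen \cite{A}, Kochar and Proschan \cite{KP} and, more recently, Kella \cite{K} and Vila and Almeida \cite{VA}. It uses the failure times and imposes a continuum of conditions. The idea that finitely many rank probabilities can force a nonparametric hypothesis appears in Lehmann \cite{L51}, for the equality of two distributions and complete samples. Closest to our question is the result of H\`an, Kiwi and Pavez-Sign\'e \cite{HKP} that a constant word limit is determined by the frequencies of three letter subwords, but not by those of two letter subwords. After pairing the units, this answers the question for two samples both of size three, or both of size two, with all withdrawal numbers zero. For equal sample sizes in general, the covariance of two consecutive labels is a covariance between functions of adjacent ordered variables, of the kind whose sign was studied by Hu, Yao and Lu \cite{HYL}. The difficult case is that of unequal samples with heavy withdrawals, and we know of no earlier result for it.

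In this paper we show that, for continuous lifetimes with unbounded supports, the converse holds for every NJPC scheme with at least five failures. We first solve the problem completely for two failures. There the converse can fail on a whole interval of hazard ratios. This solution severely restricts any longer scheme for which the converse fails, and a separate inequality then rules out such a scheme using its third, fourth and fifth stages. We also construct a scheme with three failures for which the converse is false.

Section 2 describes the model. Two failures are treated in Section 3 and longer experiments in Section 4. An example is given in Section 5, and Section 6 closes with open problems. The longer proofs are collected in the Appendix.

\section{\sc Model Description and Assumptions}

Independent samples of $m$ units from Pop-1 and $n$ units from Pop-2 are put on test together. The number of failures $k$ and the non-negative integers $R_1,\ldots,R_{k-1}$ are prefixed, with $\sum_{i<k}(R_i+1)<\min\{m,n\}$. At the $i$-th failure, $i<k$, we withdraw at random $R_i$ survivors from the sample in which the failure occurred and $R_i+1$ from the other sample. The test ends at the $k$-th failure. During stage $i$, the period which ends with the $i$-th failure, the numbers at risk are therefore
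$$a_i=m-\sum_{j<i}(R_j+1),\qquad b_i=n-\sum_{j<i}(R_j+1).$$
The label $Z_i$ is 1 if the $i$-th failure is from Pop-1 and 0 otherwise, and ${\bf Z}=(Z_1,\ldots,Z_k)$.

Throughout, the lifetime distribution functions $F$ and $G$ are continuous, vanish at 0, and are less than 1 everywhere. Equivalently, the cumulative hazards $x=-\log(1-F)$ and $y=-\log(1-G)$ are finite, continuous, non-decreasing and unbounded, with $x(0)=y(0)=0$. The hazards are proportional with ratio $\rho>0$ if $x\equiv\rho y$.

Let $\Lambda_i=a_ix+b_iy$ and $\Lambda_{k+1}=0$. For linear combinations $L_1,\ldots,L_k$ of $x$ and $y$, define the bracket
\begin{equation}\label{br}
\langle L_1,\ldots,L_k\rangle=\int_{0<t_1<\cdots<t_k}\ \prod_{i=1}^k e^{-(\Lambda_i-\Lambda_{i+1})(t_i)}\,dL_i(t_i).
\end{equation}
If stage $i$ starts at time $s$, it lasts beyond $t$ with probability $e^{-\Lambda_i(t)+\Lambda_i(s)}$. Hence $P({\bf Z}={\bf z})$ is the bracket with $L_i=z_ia_ix+(1-z_i)b_iy$, and the law of ${\bf Z}$ determines all the brackets. When $x\equiv\rho y$, the labels are independent and
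$$P(Z_i=1)=\frac{\rho a_i}{\rho a_i+b_i},\qquad i=1,\ldots,k.$$
We call this law $P_\rho$. It is the law obtained in \cite{MK} for exponential means $\theta_1,\theta_2$, with $\rho=\theta_2/\theta_1$.

We say that a scheme is \emph{characterizing at $\rho$} if ${\bf Z}\sim P_\rho$ implies $x\equiv\rho y$. Interchanging the populations replaces $\rho$ by $1/\rho$, so we assume from now on that $m\le n$.

A non-empty set $S\subseteq\{1,\ldots,k\}$ defines a \emph{subscheme}, namely the NJPC scheme whose successive numbers at risk are $(a_i,b_i)$, $i\in S$. Its brackets are written $\langle\cdots\rangle_S$. For a fixed non-zero multiple $D$ of $x-\rho y$ we put $I_S=\langle D,\ldots,D\rangle_S$.

\section{\sc Characterization Based on Two Failures}

Two lemmas are required. The first transfers information from a scheme to its subschemes.

\head{Lemma 1:} The following are equivalent.

\noindent (i) ${\bf Z}\sim P_\rho$.

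\noindent (ii) Every bracket of every subscheme has the value which it has when $x\equiv\rho y$.

\noindent (iii) $I_S=0$ for every non-empty $S$.

\head{Proof:} Given in the Appendix.\qed

The second lemma is stated in a general form, because it will be used again after a change of coordinates. For $C\ge1$ and $z\ge0$ let
$$\Phi_C(z)=\int_0^1(1-s)(1+sz)^{C-2}\,ds.$$
For $C>1$ and $z>0$ this equals $\{(1+z)^C-1-Cz\}/\{C(C-1)z^2\}$.

\head{Lemma 2:} Let $A\ge B\ge1$, $A>1$, $0<p<1$ and $q=1-p$. For continuous, non-decreasing, unbounded functions $X,Y$ on $[0,\infty)$ which vanish at 0, put
$$\omega=e^{-AX-BY},\qquad u(t)=e^{X(t)+Y(t)}\int_t^\infty e^{-X-Y}\,dX.$$
The system
\begin{equation}\label{sys}
u(0)=p,\qquad \int_0^\infty\omega(u-p)\,dX=\int_0^\infty\omega(u-p)\,dY=0
\end{equation}
has a solution with $qX\not\equiv pY$ if and only if $A=B=2$ or
\begin{equation}\label{win}
B\,\Phi_A(p/q)<1<A\,\Phi_B(q/p).
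\end{equation}
In particular, (\ref{win}) holds if $A>B$ and $Ap+Bq=2$.

\head{Proof:} Given in the Appendix.\qed

\head{Theorem 1:} Let $k=2$, $m\le n$, $d=R_1+1$, $A=m/(m-d)$ and $B=n/(n-d)$.

\noindent (i) If $m=n=2d$, the scheme is characterizing at no $\rho$.

\noindent (ii) If $m<2d<n$, it fails to be characterizing exactly for $\rho_-<\rho<\rho_+$, where $\rho_\pm$ are the unique positive roots of
$$A\,\Phi_B\Big(\frac{n-d}{\rho_-(m-d)}\Big)=1,\qquad B\,\Phi_A\Big(\frac{\rho_+(m-d)}{n-d}\Big)=1.$$
This interval contains $(n-2d)/(2d-m)$.

\noindent (iii) In all other cases it is characterizing at every $\rho$.

\head{Proof:} Take $X=a_2x$, $Y=b_2y$ and $p/q=\rho a_2/b_2$. We have
\begin{equation}\label{ub}
u(0)=\langle X\rangle_{\{2\}},\qquad \int\omega(u-p)\,dL=\langle L,X\rangle_{\{1,2\}}-p\langle L\rangle_{\{1\}},
\end{equation}
and $u\equiv p$ when $x\equiv\rho y$. So ${\bf Z}\sim P_\rho$ implies (\ref{sys}), by Lemma 1.

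Conversely, assume (\ref{sys}). The two integral conditions say that $P(Z_2=1\mid Z_1)=p$. Since $du=u\,dY-(1-u)\,dX$, integrating $d\{\omega(u-p)\}$ over $(0,\infty)$ gives $q\int\omega\,dX=p\int\omega\,dY$. Hence the odds of $Z_1=1$ are $Ap/(Bq)=\rho m/n$, and ${\bf Z}\sim P_\rho$.

It remains to solve (\ref{win}). As $\Phi_C\ge1/2$ for $C\ge2$ and $\Phi_C\le1/2$ for $C\le2$, it requires $B<2<A$, that is $m<2d<n$. In that case, as $\rho$ increases, $\Phi_A(p/q)$ increases strictly from $1/2$ to $\infty$ and $\Phi_B(q/p)$ increases strictly from 0 to $1/2$. Finally, $Ap+Bq=2$ at $\rho=(n-2d)/(2d-m)$.\qed

\section{\sc Characterization Based on More Failures}

\subsection{\sc A Number of Failures Sufficient for Every Scheme}

Suppose $\delta=n-m>0$. The NJPC scheme has $b_i-a_i=\delta$ at every stage. We exploit this by taking $t=\delta(x+y)/(1+\rho)$ as the time variable, which does not change the brackets. Then $Y=\delta y$ is a Lipschitz function of $t$ with $0\le Y'\le1+\rho$, and
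\begin{equation}\label{co}
\Lambda_i=o_it+Y,\qquad o_i=\frac{(1+\rho)a_i}{\delta},\qquad D:=t-Y=\frac{\delta(x-\rho y)}{1+\rho}.
\end{equation}
The next lemma shows that the $o_i$ must decrease very fast if the characterization fails.

\head{Lemma 3:} If $m<n$, $k\ge4$, ${\bf Z}\sim P_\rho$ and $x\not\equiv\rho y$, then $o_3<0.11$, $o_4<5\times10^{-5}$ and $m>36000$.

\head{Proof:} Given in the Appendix.\qed

The following lemma deals with such small values by using three stages together. Roughly, two such stages can imitate $P_\rho$ only if the distributions have a very long stretch on which $Y$ is nearly constant, and a third stage detects that stretch.

\head{Lemma 4:} Let $0<\gamma<\beta<\alpha<0.11$ and $\gamma<10^{-4}$. Let $Y$ be Lipschitz and non-decreasing with $Y(0)=0$, and let $D=t-Y$. Put $\omega=e^{-\alpha t-Y}$,
$$\xi(t)=\int_0^te^{(\alpha-\beta)(t-s)}\,dD(s),\qquad \mu_b(t)=\int_t^\infty e^{-b(s-t)-Y(s)+Y(t)}\,ds\quad(b>0).$$
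Then $D\equiv0$ whenever
\begin{equation}\label{three}
\int_0^\infty\xi\omega\,dt=\int_0^\infty\xi\omega\,dY=\int_0^\infty\xi\omega\mu_\gamma\,dt=0.
\end{equation}

\head{Proof:} Given in the Appendix.\qed

We can now state the main result.

\head{Theorem 2:} Under the assumptions of Section 2, with $m\le n$ and arbitrary $R_1,\ldots,R_{k-1}$, an NJPC scheme is characterizing at every $\rho>0$ in each of the following cases:
$$\hbox{(i) } k\ge5;\qquad \hbox{(ii) } k\ge4 \hbox{ and } m\le36000;\qquad \hbox{(iii) } k\ge3 \hbox{ and } n\le3m/2.$$

\head{Proof:} Suppose $k\ge3$, ${\bf Z}\sim P_\rho$ and $x\not\equiv\rho y$. By Lemma 1, no subscheme $\{i,j\}$ is characterizing at $\rho$. If $m=n$, Theorem 1 gives $a_1=2a_2$ and $a_1=2a_3$, which is impossible. So $m<n$, and Theorem 1 gives $a_i>2a_j$ and $b_i<2b_j$ for all $i<j$. Hence $a_3<m/4$ and $n-m>a_1-2a_3>m/2$. This proves (iii), and Lemma 3 proves (ii).

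If $k\ge5$, Lemma 3 allows us to take $(\alpha,\beta,\gamma)=(o_3,o_4,o_5)$ in Lemma 4. The integrals in (\ref{three}) are $\langle D,t\rangle_{\{3,4\}}$, $\langle D,Y\rangle_{\{3,4\}}$ and $\langle D,t,t\rangle_{\{3,4,5\}}$. They vanish by Lemma 1. Thus $D\equiv0$, a contradiction.\qed

\head{Corollary 1:} For any scheme in Theorem 2, the hazards are proportional if and only if the law of ${\bf Z}$ lies on the curve $\{P_\rho:\rho>0\}$, and $F=G$ if and only if ${\bf Z}\sim P_1$.

\head{Remark:} Every label sequence has positive probability, while the two ends of this curve are point masses. So under non-proportional hazards the law of ${\bf Z}$ is at a positive distance from the curve. Suppose such an experiment is repeated independently $N$ times, and proportionality is rejected when the empirical law of ${\bf Z}$ is farther than $N^{-1/3}$ from the curve. Then the error probability tends to zero for every fixed $(F,G)$, although no failure time is recorded.

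\subsection{\sc Three Failures Are Not Always Enough}

The restriction on the sample sizes in Theorem 2(iii) cannot simply be dropped.

\head{Theorem 3:} There exist an NJPC scheme with $k=3$, a number $\rho>0$, and absolutely continuous $F,G$ as in Section 2, such that ${\bf Z}\sim P_\rho$ although the hazards are not proportional.

\head{Proof:} Given in the Appendix.\qed

\section{\sc An Illustrative Example}

One of the schemes simulated in \cite{MK} has $m=20$, $n=25$, $k=6$, $R_1=10$ and $R_2=\cdots=R_5=0$. Here $m<2(R_1+1)<n$, so Theorem 1(ii) applies to the first two labels, with $A=20/9$ and $B=25/14$. The roots are $\rho_-\approx0.72$ and $\rho_+\approx3.37$. The interval contains 1. Thus there are populations with non-proportional hazards for which $(Z_1,Z_2)$ has exactly the law that it has for identical populations. Since $n\le3m/2$, Theorem 2 shows that this cannot happen for $(Z_1,Z_2,Z_3)$. If $R_1$ were 9 or 12 instead of 10, two labels would already be enough at every $\rho$.

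\section{\sc Conclusion}

For continuous lifetimes with unbounded supports, the label law which underlies exact inference for the NJPC scheme is equivalent to proportional hazards as soon as five failures are observed. This holds for all sample sizes and withdrawal numbers. By Theorems 2 and 3, the smallest number with this property is four or five. We have not decided which; a counterexample with four failures would need $m>36000$ and $n>3m/2$. It would also be useful to have an exact criterion for three failures, like Theorem 1, and an extension to more than two populations.

\section*{\sc Appendix}

\head{Proof of Lemma 1:} In (\ref{br}) take $L_i=\Lambda_i-\Lambda_{i+1}$ and integrate out $t_i$. This produces the factor $e^{-L_i(t_{i-1})}-e^{-L_i(t_{i+1})}$, where $t_0=0$ and $t_{k+1}=\infty$. With $S=\{1,\ldots,k\}$, and with ${\bf L}$ the list of the other $k-1$ arguments, we obtain
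\begin{equation}\label{del}
\langle L_1,\ldots,L_k\rangle_S=\langle{\bf L}\rangle_{S\setminus\{i\}}-\langle{\bf L}\rangle_{S\setminus\{i+1\}}.
\end{equation}
The last term is absent if $i=k$, and an empty bracket is 1. The same identity holds for every subscheme.

Using (\ref{del}) for $i=k,k-1,\ldots,1$, each bracket of $S\setminus\{i\}$ is a linear combination of brackets of $S$, with coefficients free of $F$ and $G$. Repeating this, (i) implies (ii). Clearly (ii) implies (i) and (iii).

Finally, $D$ and $\Lambda_i-\Lambda_{i+1}$ form a basis of the linear forms in $x,y$. So (\ref{del}) and induction on the number of stages express every bracket as a fixed linear combination of 1 and the $I_S$. Hence (iii) implies (ii).\qed

\head{Proof of Lemma 2:} Since $X$ and $Y$ are unbounded, $0<u<1$. Also $du=u\,dY-(1-u)\,dX$. System (\ref{sys}) is equivalent to $u(0)=p$ and $J=J_0=0$, where
$$J=\int\omega(u-p)(q\,dX-p\,dY),\qquad J_0=\int\omega(u-p)(dX+dY).$$

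\noindent\emph{Step 1: An identity for $J$.} We use a verification function, as in dynamic programming. The function $f_C(r)=(r-1)^2\Phi_C(r-1)=\int_1^r(r-s)s^{C-2}ds$ solves $rf_C'-Cf_C=r-1$. Define the $C^1$ function $V$ on $[0,1]$ by
$$V(u)=q^2f_A\Big(\frac{1-u}{q}\Big)\ \ (u\le p),\qquad V(u)=p^2f_B\Big(\frac up\Big)\ \ (u\ge p).$$
Put $\ell(u)=Au+B(1-u)$, $\Delta(u)=(u-p)^2/\ell(u)-V(u)$, and
$$e_1=q(u-p)-AV-(1-u)V',\qquad e_0=-p(u-p)-BV+uV'.$$
Then $e_1=0$ on $[0,p]$, $e_0=0$ on $[p,1]$, and $ue_1+(1-u)e_0=\ell\Delta$. If $u(0)=p$, adding $0=\int d\{\omega V(u)\}$ to $J$ gives $J=\int\omega(e_1dX+e_0dY)$, that is
\begin{equation}\label{J}
J=\int_{\{u>p\}}\omega\,\frac{\ell(u)\Delta(u)}{u}\,dX+\int_{\{u<p\}}\omega\,\frac{\ell(u)\Delta(u)}{1-u}\,dY.
\end{equation}

\noindent\emph{Step 2: The sign of $\Delta$.} Let $\Gamma(u)=1-(\ell(p)-1)(\ell(u)-1)$. Differentiation gives
\begin{align*}
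u\Delta'-B\Delta&=u(u-p)\Gamma/\ell^2&&(u\ge p),\\
(1-u)\Delta'+A\Delta&=(1-u)(u-p)\Gamma/\ell^2&&(u\le p).
\end{align*}
As $\Delta(p)=0$, in these two ranges $\Delta(u)$ equals, respectively,
$$u^B\int_p^u\frac{(s-p)\Gamma(s)}{s^B\ell(s)^2}\,ds\qquad\hbox{and}\qquad(1-u)^A\int_u^p\frac{(p-s)\Gamma(s)}{(1-s)^A\ell(s)^2}\,ds.$$
So for $u\ne p$, $\Delta(u)$ has the sign of the average of $\Gamma$ between $p$ and $u$ with respect to a fixed positive weight.

If $A=B$, then $\Gamma\equiv A(2-A)$. If $A>B$, then $\Gamma$ is strictly decreasing, and so is this average as a function of $u$. Hence exactly one of three cases occurs:

\noindent (a) $A=B=2$ and $\Delta\equiv0$;

\noindent (b) $\Delta(0)>0>\Delta(1)$;

\noindent (c) $\Delta$ has one strict sign on $(0,1)\setminus\{p\}$.

Since $\Delta(0)=p^2\{1/B-\Phi_A(p/q)\}$ and $\Delta(1)=q^2\{1/A-\Phi_B(q/p)\}$, case (b) is (\ref{win}). It occurs when $A>B$ and $\ell(p)=2$, because then $\Gamma(p)=0$.

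\noindent\emph{Step 3: Case (c).} By (\ref{J}), a solution of (\ref{sys}) has $dX=0$ on $\{u>p\}$ and $dY=0$ on $\{u<p\}$. The two integrals in (\ref{sys}) then force $dX=dY=0$ on all of $\{u\ne p\}$. So $u$ is locally constant on this open set. As $u$ is continuous and $u(0)=p$, the set is empty, and $q\,dX=p\,dY$.

\noindent\emph{Step 4: Cases (a) and (b).} Let ${\cal U}$ be the convex set of Lipschitz functions $u$ with $u(0)=p$, with range in a compact subset of $(0,1)$, and with $0\le u-u'\le1$. Each $u\in{\cal U}$ arises from $X=\int_0^t(u-u')\,ds$ and $Y=t-X$. We need a non-constant $u\in{\cal U}$ with $J=J_0=0$.

In case (a), take $u=p+\epsilon f$ with $\epsilon\ne0$ small, $0\not\equiv f\in C_c^\infty(0,\infty)$ and $\int e^{-2t}f\,dt=0$.

In case (b), let $u_s=\min\{pe^t,s\}$ for $p<s<1$ and $u_s=\max\{1-qe^t,s\}$ for $0<s<p$. By (\ref{J}), $J(u_s)$ has the sign of $\Delta(s)$. Choose $s,s'$ with $\Delta(s)>0>\Delta(s')$ such that $u_s$ and $u_{s'}$ have their corners at different times. Then $v_\theta=(1-\theta)u_s+\theta u_{s'}$ is non-constant for each $\theta\in[0,1]$. Fix a non-zero $f\ge0$ in $C_c^\infty(0,1)$. Let $u=p+\epsilon f$ on $[0,\tau]$ and $u(t)=v_\theta(t-\tau)$ for $t>\tau$. Uniformly in $\theta$ and $\tau\ge1$,
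$$J_0(u)=c\epsilon+O(\epsilon^2)+\omega(\tau)J_0(v_\theta),\qquad J(u)=O(\epsilon^2)+\omega(\tau)J(v_\theta),$$
where $c>0$ and $\omega(\tau)=e^{-\ell(p)\tau}(1+O(\epsilon))$. Consider the rectangle $|\epsilon|\le Ce^{-\ell(p)\tau}$, $0\le\theta\le1$, with first $C$ and then $\tau$ chosen large. On its two $\epsilon$-sides $J_0$ has opposite signs, and on its two $\theta$-sides $J$ has opposite signs. The Poincar\'e--Miranda theorem gives a common zero.\qed

\head{Proof of Lemma 3:} For $i<j$ apply Lemma 2 in the coordinates (\ref{co}), with $X=o_jt$, $A=o_i/o_j$, $B=1$ and $p/q=o_j$. System (\ref{sys}) holds by Lemma 1, as in (\ref{ub}), and $qX-pY=pD\not\equiv0$. So (\ref{win}) holds, which now reads
\begin{equation}\label{tw}
\Phi_{o_i/o_j}(o_j)<1,\qquad o_i>T(o_j),
\end{equation}
where
$$\frac1{T(o)}=\int_0^1\frac{1-s}{o+s}\,ds=(1+o)\log(1+1/o)-1.$$
The integral shows that $T(o)/o$ is decreasing and exceeds 2. The Cauchy--Schwarz inequality gives $T'\ge2$.

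Let $A=o_1/o_4>8$ and $\sigma=o_1-5o_4$. Taylor's formula gives $(1+z)^{A-2}\ge\sum_{j=0}^4\{(A-5)z\}^j/j!$ for $z\ge0$. Hence $1>\Phi_A(o_4)\ge\sum_{j=0}^4\sigma^j/(j+2)!$. The sum exceeds $1.002$ at $\sigma=1.81$, so $\sigma<1.81$.

With $o^*=5\times10^{-5}$, direct evaluation gives
$$T(o^*)>0.11,\qquad T(0.11)>0.63,\qquad T(0.63)>1.815.$$
Write $T^3$ for the third iterate of $T$. The function $T^3(o)-5o$ is increasing and exceeds $1.81$ at $o^*$. By (\ref{tw}) it is less than $\sigma$ at $o_4$. Thus $o_4<o^*$ and $o_1<1.811$. Since $o_1>T(T(o_3))$, it follows that $o_3<0.11$. Finally $T^3(o)/o$ is decreasing, so
$$m\ge\frac{a_1}{a_4}=\frac{o_1}{o_4}>\frac{T^3(o^*)}{o^*}>36000.$$\qed

\head{Proof of Lemma 4:} Let $c=\alpha-\beta$, $w=1/c>9$ and $\mu=\mu_\gamma$. The integrals in (\ref{three}) converge absolutely, since $\xi=O(e^{ct})$. Almost everywhere,
$$\xi'=1+c\xi-Y',\qquad \mu'=(\gamma+Y')\mu-1.$$

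\noindent\emph{Step 1: A positive decomposition.} Put $g=\omega e^{-\xi}$ and
$$\lambda(z)=1+\alpha+cz,\qquad \phi(z)=1-e^z+ze^z,\qquad \kappa(z)=\lambda(z)\phi(z)-cz^2e^z.$$
Then $g'=-\lambda(\xi)g$, and differentiating $g\phi(\xi)$ gives
\begin{equation}\label{en}
\int_0^t\xi\omega\,dD=g(t)\phi(\xi(t))+\int_0^tg\,\kappa(\xi)\,ds.
\end{equation}
Note that $\lambda\ge\alpha$ on $[-w,\infty)$ and $\lambda\ge1$ on $[-1,\infty)$. We claim that
\begin{gather}
\kappa\ge\tfrac45\lambda\phi\ \hbox{ on }[-w,0],\qquad \kappa\ge\tfrac45\phi\ge\tfrac15z^2\ \hbox{ on }[-1,\infty),\label{k1}\\
|z|e^z\le\tfrac52\kappa(z)+\tfrac34\lambda(z)\ \hbox{ on }[-w,\infty).\label{k2}
\end{gather}

For $z=-v\in[-w,0]$ we have $\phi\ge\frac12z^2e^z(1+v/3+v^2/12)$ and $\lambda/c\ge\max\{10-v,1\}$. Also $(1+v/3+v^2/12)\max\{10-v,1\}\ge10$. So $\lambda\phi\ge5cz^2e^z$. For $z\ge0$ we have $(2+z)\phi-z^2e^z=2+z+(z-2)e^z\ge0$, so $\kappa\ge(1+\alpha-2c)\phi$. Further, $\phi=z^2\int_0^1se^{sz}ds\ge z^2/4$ for $z\ge-1$. This proves (\ref{k1}).

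For $z\ge0$, (\ref{k2}) follows from $2\phi-ze^z\ge2-e>-\frac34$. For $z=-v<0$ it follows from $\lambda\ge\min\{1,1/v\}$ and $\max\{v,v^2\}e^{-v}<\frac34$.

Suppose that $\xi>-w$ everywhere. Both terms on the right of (\ref{en}) are then non-negative, and the left side tends to 0 by (\ref{three}). So $\kappa(\xi)\equiv0$, whence $\xi\equiv0$ and $D\equiv0$.

It remains to exclude that $\xi$ reaches $-w$. Suppose it first does so at $t_1$, and let $t_0<t_1$ be the first time at which $|\xi|=1$. Write $g_i=g(t_i)$, $\omega_1=\omega(t_1)=e^{-w}g_1$, and
$$N=\int_0^{t_1}\xi\omega\,dt,\qquad M=\int_0^{t_1}\xi\omega\mu\,dt,\qquad K=\int_0^{t_1}g\,\kappa(\xi)\,dt.$$
For $t\ge t_1$,
\begin{equation}\label{far}
\xi(t)=-w-\int_{t_1}^te^{c(t-s)}\,dY(s)<0.
\end{equation}
Hence $\int_0^{t_1}\xi\omega\,dY\ge0$ by (\ref{three}), and (\ref{en}) yields
\begin{equation}\label{N}
N\ge K+\phi(-w)g_1\ge K+0.998\,g_1>0.
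\end{equation}
Let $H=\max\{N/g_1,\,e^{-w}\mu(t_1)\}\ge0.998$. We shall prove that
\begin{equation}\label{goal}
0.48\,e^wHN\le M\le300\,wHN.
\end{equation}
This is the required contradiction, because $e^w/w>900$ for $w>9$.

\noindent\emph{Step 2: The lower bound in (\ref{goal}).} Let $Q=\int_{t_1}^\infty\omega\mu_\beta\,dY$. By (\ref{three}), (\ref{far}) and Fubini's theorem,
$$N=Q+w\int_{t_1}^\infty\omega\,dt\le Q+w^2\omega_1.$$
By (\ref{N}), $(w^2+w)\omega_1\le90e^{-9}N/0.998<0.02N$. Thus
\begin{equation}\label{Q}
Q-w\omega_1\ge0.98N.
\end{equation}
In the same way, the third equation in (\ref{three}) gives $M\ge\int_{t_1}^\infty\omega\tilde\mu\,dY$, where
$$\tilde\mu(s)=\int_s^\infty e^{-\beta(t-s)-Y(t)+Y(s)}\mu(t)\,dt=E\iint_{h,h'>0,\ h+h'<\tau}e^{-\beta h-\gamma h'}\,dh\,dh'.$$
Here $\tau$ is a random variable, possibly infinite, with $P(\tau>h)=e^{-Y(s+h)+Y(s)}$. The integrand decreases in both variables, so the triangle carries at least half of the integral over $[0,\tau]^2$. The latter is a product of two increasing functions of $\tau$, with means $\mu_\beta(s)$ and $\mu(s)$. Chebyshev's association inequality gives $\tilde\mu\ge\mu_\beta\mu/2$, and so
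$$2M\ge\int_{t_1}^\infty\omega\mu_\beta\mu\,dY.$$

We bound this in two ways. First, $\mu\ge\mu_\beta$ and $\int_{t_1}^\infty\omega\,dY\le\omega_1$, so $2M\ge Q^2/\omega_1$ by the Cauchy--Schwarz inequality. Second, for $t=t_1+h$ with $h\ge0$ we have $\mu(t_1)\le\mu(t)+h$. Together with $\mu_\beta\le\mu$ this gives $\mu(t_1)\{\mu_\beta(t)-h\}\le\mu_\beta(t)\mu(t)$. Since $he^{-\alpha h}\le w$, we also have $\int_{t_1}^\infty(t-t_1)\omega\,dY\le w\omega_1$. Hence $2M\ge\mu(t_1)(Q-w\omega_1)$. By (\ref{Q}),
$$2M\ge0.96N\max\{N/\omega_1,\mu(t_1)\}=0.96\,e^wHN.$$

\noindent\emph{Step 3: We show that $g_0\le36N$.} Recall that $g$ decreases on $[0,t_1]$. If $\xi(t_0)=1$, then $\xi$ has crossed $[0,1]$ with $\xi'\le1.11$. So (\ref{k1}) gives $K\ge g_0/(15\times1.11)$, which is enough.

Let $\xi(t_0)=-1$. Let $t'$ be the first time in $[t_0,t_1]$ at which $\xi=-1/2$, or $t'=t_1$ if there is none. By (\ref{k1}),
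$$K\ge\tfrac45\phi(-\tfrac12)\{g_0-g(t')\}\ge0.072\{g_0-g(t')\}.$$
If $t'=t_1$, then (\ref{N}) gives $N\ge0.072g_0$. Otherwise $\xi$ crosses $[-1,-1/2]$ upwards, where $\xi'\le1$ and $\lambda\ge1$. Then $g(t')\le e^{-1/2}g_0$, and $N\ge0.072(1-e^{-1/2})g_0>g_0/36$.

\noindent\emph{Step 4: The contribution of $[t_0,t_1]$ to $M$.} By (\ref{k2}) and Step 3,
\begin{equation}\label{mid}
\int_{t_0}^{t_1}|\xi|\omega\,dt\le\tfrac52K+\tfrac34g_0\le30N.
\end{equation}
Since $\lambda\ge c$ on this interval,
$$t_1-t_0\le w\log(g_0/g_1)\le w\log(36H)\le3.6\,wH.$$
For $t_0\le t\le t_1$ we have
$$Y(t_1)-Y(t)=\int_t^{t_1}(1+c\xi)\,ds+\xi(t)+w\ge\xi(t)+w.$$
Therefore $\mu(t)\le t_1-t+e^{-\xi(t)}H$. In particular, $\mu\le4wH$ at every point of $[t_0,t_1]$ where $\xi\ge-1$. With (\ref{mid}) this gives
\begin{equation}\label{M1}
\int_{t_0}^{t_1}\xi\omega\mu\,dt\le120\,wHN.
\end{equation}

\noindent\emph{Step 5: The contribution of $[0,t_0]$ to $M$.} Here $|\xi|\le1$. Put $\nu=(1+\gamma)e^\xi\mu-1$, so that $|\nu(t_0)|\le11wH$ by Step 4. Differentiation gives
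$$(\sqrt g\,\nu)'=\tfrac12(1+2\gamma-\alpha+c\xi)\sqrt g\,\nu-\sqrt g\,\{(1+\gamma)(e^\xi-1)-c\xi\}.$$
The coefficient of $\sqrt g\,\nu$ is at least $0.39$, and the expression in braces is at most $1.72|\xi|$ in absolute value. With $f=\sqrt g\,|\xi|$, solving backwards from $t_0$ yields
$$\sqrt{g(t)}\,|\nu(t)|\le\sqrt{g_0}\,|\nu(t_0)|e^{-0.39(t_0-t)}+1.72\int_t^{t_0}e^{-0.39(s-t)}f(s)\,ds.$$
By (\ref{k1}), $\int_0^{t_0}f^2dt\le5N$. The Cauchy--Schwarz and Young inequalities now give
$$\int_0^{t_0}\xi g\nu\,dt\le\sqrt{\frac{5\times36}{0.78}}\;11\,wHN+\frac{5\times1.72}{0.39}N\le(168\,wH+23)N.$$
Since $\xi\le\xi e^\xi$, (\ref{mid}) gives $\int_0^{t_0}\xi g\,dt\le\int_0^{t_0}\xi\omega\,dt\le31N$. Finally $(1+\gamma)\xi\omega\mu=\xi g(1+\nu)$. Adding (\ref{M1}), we get
$$M\le(288\,wH+54)N\le300\,wHN.$$
This completes the proof of (\ref{goal}).\qed

\head{Proof of Theorem 3:} We work in the coordinates (\ref{co}), with $r_i=1+o_i$. Consider Lipschitz functions $D$ which are eventually constant and satisfy $D(0)=0$ and $D'\le1$. Put
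$$\psi_j(t)=\int_t^\infty e^{-r_js+D(s)}dD(s),\qquad \chi(t)=\int_0^te^{-(r_1-r_2)s}dD(s).$$
The seven quantities of Lemma 1(iii) are
$$I_j=\psi_j(0),\qquad I_{ij}=\int e^{-(r_i-r_j)t}\psi_j\,dD,\qquad I_{123}=\int\chi\,e^{-(r_2-r_3)t}\psi_3\,dD.$$

It is enough to make all of them vanish for some $D\not\equiv0$ and some rational $r_1>r_2>r_3>1$. Indeed, choose a positive integer $\rho\ge\sup(-D')$. Then choose a positive integer $\delta$ such that the $a_i=\delta(r_i-1)/(1+\rho)$ are integers larger than 1. These numbers and $b_i=a_i+\delta$ define a scheme. The functions $x=(\rho t+D)/\delta$ and $y=(t-D)/\delta$ are cumulative hazards as in Section 2, and they are not proportional.

We build $D$ from three pieces, keeping $r_3=1$ until the end. We use the Brouwer degree at zero \cite[Chapter 1]{D}. It is invariant under homotopies without boundary zeros, it is $\pm1$ for an invertible affine map with an interior zero, and a map of non-zero degree has a zero. Write
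$$U=I_{123}-\chi(\infty)I_{23}=\int\{\chi-\chi(\infty)\}e^{-(r_2-r_3)t}\psi_3\,dD.$$

\noindent\emph{Step 1: The middle piece.} Let $(r_1,r_2,r_3)=(2-2\epsilon,1+2\epsilon,1)$. Fix a non-zero $f\le0$ in $C_c^\infty(0,\infty)$ and let $D_*(t)=\eta\int_0^te^s\,df(s)$, with $D_*=0$ for $t<0$. At $\epsilon=0$ we have $\chi=\eta f$ and $\psi_2=\psi_3=-\eta f+O(\eta^2)$. Integration by parts gives
\begin{gather*}
I_{12}=I_{13}=-\tfrac12\int\chi^2e^{D_*}dD_*=\tfrac16\eta^3\int e^tf^3dt+O(\eta^4),\\
U=\tfrac13\eta^3\int e^tf^3dt+O(\eta^4),\qquad I_{23}=\tfrac12\eta^2\int e^tf^2dt+O(\eta^3).
\end{gather*}
Fix a small $\eta>0$ and then a small $\epsilon\in(0,0.1)$. Then $D_*'\le1$, and the values for $D_*$ satisfy
$$I^*_{12}<0,\quad I^*_{13}<0,\quad U^*<0<I^*_{23},\quad \tfrac12<I^*_{12}/I^*_{13}<2.$$

\noindent\emph{Step 2: The early piece.} If $D=\log(1+h)$ with $h$ small, smooth and of fixed compact support, then $I_j=\int e^{-r_jt}dh$ exactly. For $j=2,3$ we have $I_{1j}=Q_j(h)+O(\|h\|_{C^1}^3)$, where
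$$Q_j(h)=\iint_{s<t}e^{-c_j(t-s)}v(s)v(t)\,ds\,dt=\frac1{2\pi}\int\frac{c_j}{c_j^2+\sigma^2}|\widehat v(\sigma)|^2d\sigma.$$
Here $v=e^{-r_1t/2}h'$, $c_2=3\epsilon$ and $c_3=\epsilon$. The ratio of the two multipliers runs from $1/3$ at $\sigma=0$ to 3 at infinity.

Let $\Pi(z)=(z+r_1/2)\prod_{j=1}^3(z+r_1/2-r_j)$, and take $v=\Pi(d/dt)\{f(t/l)\cos\sigma_0t\}$. The corresponding $h$ lies in $C_c^\infty(0,\infty)$ and has $\int e^{-r_jt}dh=0$ for $j=1,2,3$. As $\Pi$ has no zero on the imaginary axis, $|\widehat v|^2$ concentrates at $\pm\sigma_0$ when $l\to\infty$. We thus obtain such functions $h_1$ with $Q_2/Q_3<1/2$ and $h_2$ with $Q_2/Q_3>2$. After a translation their supports are disjoint, and then their cross terms in $Q_j$ vanish. By Step 1 there are $s_1^*,s_2^*>0$ with $\sum_is_i^*Q_j(h_i)=-I^*_{1j}$ for $j=2,3$.

Choose $e_1,e_2,e_3\in C_c^\infty(0,\infty)$ dual to the three functionals $h\mapsto\int e^{-r_jt}dh$. For large $t_1$ put $\tau=e^{-r_1t_1}$ and
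$$D(t)=\log(1+h(t))+D_*(t-t_1),\qquad h=\sum_{i=1}^2\sqrt{\tau s_i}\,h_i+\sum_{j=1}^3(z_j-e^{-r_jt_1}I_j^*)e_j.$$
The parameters range over the set ${\cal B}\subset\mathbb R^5$ on which $|z_j|\le\tau$ and $(s_1,s_2)$ lies in a fixed small closed disc about $(s_1^*,s_2^*)$. Since $e^{-r_jt_1}=o(\sqrt\tau)$ for each $j$, we have, uniformly on ${\cal B}$ as $t_1\to\infty$,
\begin{gather*}
I_j=z_j,\qquad I_{1j}=\tau\Big\{\sum_i(s_i-s_i^*)Q_j(h_i)+o(1)\Big\},\\
I_{23}=e^{-r_2t_1}\{I^*_{23}+o(1)\},\qquad U=\tau\{U^*+o(1)\}.
\end{gather*}
For the last formula, note that on the support of $h$ we have $\chi-\chi(\infty)=o(1)$, while $\psi_3$ and $D'$ are $O(\sqrt\tau)$. Fix $t_1$ large. Then $(I_1,I_2,I_3,I_{12},I_{13})$ has degree $\pm1$ on ${\cal B}$, and throughout ${\cal B}$ we have $D'\le1$ and $U<0<I_{23}$.

\noindent\emph{Step 3: The late piece.} Let ${\cal R}\subset(0,\infty)^2$ be a compact rectangle whose interior contains all the values of $(I_{23},-U)$ on ${\cal B}$. Put $d_1=r_1-r_2$ and $d_2=r_2-r_3$, so that $d_1>d_2>0$. For $(\alpha,\beta)\in{\cal R}$ and large $t_2$, let
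$$H=(2\beta/\alpha)e^{d_1t_2},\qquad \zeta=\alpha e^{d_2t_2}/H.$$
Note that $\zeta\to0$ as $t_2\to\infty$. Modify $D$ after time $t_2$ as follows. It first falls linearly by $H$ during a time $1/t_2$. It then rises with slope 1 until the integral of $e^{-t+D}$ over the rise equals $\zeta$. This is possible because $e^{-t+D}$ is constant on the rise. Afterwards $D$ is constant.

Let a bar denote integrals over $t\ge t_2$ only. On the fall, $\psi_1$, $\psi_2$ and $\psi_3-\zeta$ are $O(e^{-t_2+D(t)})$. On the rise, $\psi_1$ and $\psi_2$ are $O(e^{-t_2})$, and $0\le\psi_3\le\zeta$. Also $\bar\chi=O(1)$. It follows that $\bar I_1,\bar I_2,\bar I_3,\bar I_{12},\bar I_{13}\to0$, while
\begin{align*}
\bar I_{23}&=-\zeta He^{-d_2t_2}+o(1)=-\alpha+o(1),\\
\bar I_{123}&=\tfrac12\zeta H^2e^{-(d_1+d_2)t_2}+o(1)=\beta+o(1).
\end{align*}
Split each iterated integral at $t_2$. Every mixed term contains a factor $\bar I_j$, except the term $\chi(\infty)\bar I_{23}$ of $I_{123}$. So the seven new integrals converge, uniformly on ${\cal B}\times{\cal R}$, to
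$$\big(I_1,\ I_2,\ I_3,\ I_{12},\ I_{13},\ I_{23}-\alpha,\ U+\beta+\chi(\infty)(I_{23}-\alpha)\big),$$
where the unbarred symbols refer to the function of Step 2.

This limit map has degree $\pm1$. To see it, first shrink the term containing $\chi(\infty)$ to zero, and then move $(I_{23},-U)$ linearly to the centre of ${\cal R}$. Neither homotopy has a boundary zero, and the result is a product of two maps of degree $\pm1$.

Fix $t_2$ so large that the actual map has the same degree. The resulting functions $D'$ are uniformly bounded and have a common compact support. So the seven integrals are jointly continuous in the parameters and in $(r_1,r_2,r_3)$. Keeping this family of functions fixed, replace $(r_1,r_2,r_3)$ by a nearby rational triple with $r_3>1$. The degree is unchanged. Hence some member of the family, which is not identically zero, makes all seven integrals vanish.\qed

\begin{thebibliography}{99}
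\bibitem{A} Allen, W. R. (1963). A note on conditional probability of failure when hazards are proportional. \emph{Operations Research}, 11, 658--659.
\bibitem{D} Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer, Berlin.
\bibitem{HKP} H\`an, H., Kiwi, M. and Pavez-Sign\'e, M. (2020). Quasi-random words and limits of word sequences. arXiv:2003.03664.
\bibitem{HYL} Hu, T., Yao, J. and Lu, Q. (2007). Nonnegativity of covariances between functions of ordered random variables. \emph{Probability in the Engineering and Informational Sciences}, 21.
\bibitem{K} Kella, O. (2022). On independence of time and cause. arXiv:2207.05328.
\bibitem{KP} Kochar, S. C. and Proschan, F. (1991). Independence of time and cause of failure in the multiple dependent competing risks model. \emph{Statistica Sinica}, 1, 295--299.
\bibitem{L51} Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Annals of Mathematical Statistics}, 22, 165--179.
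\bibitem{L53} Lehmann, E. L. (1953). The power of rank tests. \emph{Annals of Mathematical Statistics}, 24, 23--43.
\bibitem{MK} Mondal, S. and Kundu, D. (2016). A new two sample type-II progressive censoring scheme. arXiv:1609.05805.
\bibitem{MK2} Mondal, S. and Kundu, D. (2018). Inference on Weibull parameters under a balanced two sample type-II progressive censoring scheme. arXiv:1801.00434.
\bibitem{RB} Rasouli, A. and Balakrishnan, N. (2010). Exact likelihood inference for two exponential populations under joint progressive type-II censoring. \emph{Communications in Statistics -- Theory and Methods}, 39, 2172--2191.
\bibitem{VA} Vila, R. and Almeida, F. (2026). Characterizations of independence between order statistics and rank indicators. arXiv:2608.05428.
\end{thebibliography}

\end{document}
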